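# Sensor Scheduling for Target Tracking in Worst-Case Networks of Non-Overlapping Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simplest scheduling model of Atia, Veeravalli and Fuemmeler: noiseless sensors cover disjoint cells, an active sensor costs $c$ per slot, and a miss costs $1$. Their $\mathrm{Q_{MDP}}$ lower bound uses only one-step probabilities. We ask what cost can be *guaranteed* from the same data. For a long-lived target with the same step distribution $p$ in every cell, we determine the worst optimal cost over all networks to within a factor of 8. Large locally tree-like networks attain this worst case. Apart from the $\mathrm{Q_{MDP}}$ bound, the answer involves a single number $W(p)$, the least energy per detection. For steps with $K$ i.i.d. finite-valued coordinates, we find $W$ up to constant factors. Its exponent is $\max\{H(\nu):D(\nu\|\pi)\le H(\nu)\}$, where $\pi$ is the law of a coordinate. For nonuniform $\pi$, this exceeds both the entropy and the guessing exponent. For tails $p_j=j^{-2}e^{-(\kappa+o(1))\sqrt{\ln j}}$, there is a sharp transition at $\kappa^2=8H_{1/2}(p)$, where $H_{1/2}$ is the Rényi entropy of order $1/2$. Above it, the $\mathrm{Q_{MDP}}$ bound gives the worst-case cost asymptotically as $c\to0$. Below it, leaving every sensor asleep is optimal in the worst case at every price.

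## I. Introduction

A battery-powered tracking network saves energy by waking only those sensors that are likely to see the target. A miss then has two costs. One is the tracking error itself, and the other is the energy needed to find the target again.

Atia, Veeravalli and Fuemmeler [1] posed this tradeoff as a partially observable Markov decision process. For non-overlapping sensors, they obtained a policy and a lower bound from the $\mathrm{Q_{MDP}}$ assumption [2] that the target's position is revealed after each action. The same assumption is used for sensors with sleep timers in [3], [4]. It removes the second cost of a miss, so the bound does not depend on how the cells are connected beyond one step. In the linear network simulated in [1], the bound is nearly attained, particularly at small error.

In this paper we ask for the matching guarantee. *Given only the distribution of one step, how large can the optimal cost be, and when does the $\mathrm{Q_{MDP}}$ bound predict it?*

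Several bodies of work concern the cost of finding an object. Rose and Yates [5] optimize paging under a delay constraint, and Hajek, Mitzel and Yang [6] optimize paging jointly with registration. The formulation closest to ours is that of Yener and Rose [7], whose user moves between a bounded number of paging rounds. For an unknown that stays fixed, the relevant quantity is Massey's guesswork $\sum_j jp_j$ [8]. Arıkan [9] showed that its exponent is $H_{1/2}$ and applied this to sequential decoding. Rényi entropies also govern task encoding [10] and two-stage guessing [11]. In our problem, past positions cannot be queried and every miss multiplies the number of candidates. The resulting race between a decaying error probability and growing uncertainty resembles the anytime-reliability condition of Sahai and Mitter [12]. We know of no earlier determination of the worst-case cost, or of the exponent and tail threshold found here.

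Our results concern noiseless, non-overlapping sensors and a common step distribution, in the limit of long target lifetimes.

1. The worst case is attained by large locally tree-like networks, including randomly connected ones (Theorem 1).
2. The worst-case cost is within a factor of 8 of $\min\{1,\max(J_Q,cW)\}$. Here $J_Q$ is the $\mathrm{Q_{MDP}}$ bound and $W$ does not depend on $c$ (Theorem 2).
3. If the $j$-th most likely step has probability at least $1/j^2$, then $W\ge j/2$ (Theorem 3).
4. We find the exact order of $W$ for i.i.d. product distributions on a finite alphabet (Theorem 4). We also locate the threshold for $W<\infty$ within a family of heavy tails (Theorem 5). Guesswork gives the wrong answer in both cases.

The upper bounds hold on every network. The lower bounds concern the worst case, and need not hold for local motion on a line or in the plane.

Section II defines the problem and reduces it to a search on a tree. Section III develops policies and lower bounds. Section IV evaluates them for three motion models of increasing difficulty, and Section V concludes.

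## II. Scheduling Problem

Logarithms are natural. We write $H$ for entropy and $D$ for relative entropy, and set $Z_\alpha=\sum_a p_a^\alpha$ and $H_{1/2}(p)=2\ln Z_{1/2}$.

### A. Sensing, motion and cost models

A *step distribution* is a probability distribution $p_1\ge p_2\ge\cdots$ with positive entries, on a finite or countable alphabet of at least two letters. A *network* consists of $n$ cells and, for every letter $a$, a map $f_a$ from cells to cells. The target moves by
$$b_k=f_{a_k}(b_{k-1}),$$
where the $a_k$ are i.i.d. with law $p$. This covers random walks on rings and tori, and every chain whose rows are rearrangements of $p$. The controller knows the network and the initial cell $b_0$, which is uniformly distributed.

Before slot $k$, the controller selects a set $U_k$ of active sensors. It observes $b_k$ if $b_k\in U_k$, and an erasure otherwise. The cost of the slot is
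$$\mathbf 1\{b_k\notin U_k\}+c|U_k|,\qquad 0<c\le1 .$$
The target leaves after a random number of slots, which is independent of its motion and has finite mean $\ell>0$. The exit is observed and ends the problem. A geometric lifetime gives the absorbing state of [1]. Let $J^*(c)$ be the least expected total cost, divided by $\ell$.

The $\mathrm{Q_{MDP}}$ policy activates the cells whose predicted probability, given no exit, is at least $c$. If distinct letters lead to distinct cells, the lower bound of [1], per slot, is
$$J_Q(c)=\sum_a\min\{p_a,c\}.$$

Call a cell *$T$-good* if, for each $t\le T$, distinct words of length $t$ over the letters $a\le T$ lead from it to distinct cells. Let $\phi_T$ be the fraction of cells that are not $T$-good. A sequence of networks is *locally tree-like* if all the $f_a$ are permutations and $\phi_T\to0$ for every $T$. Along such a sequence, the $\mathrm{Q_{MDP}}$ bounds tend to $J_Q(c)$.

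With $d$ letters, one example is $f_a(i)=di+a \bmod n$, with $n$ coprime to $d$ and $n\to\infty$. Independent uniform permutations give another, with convergence in probability. Indeed, only boundedly many transitions determine whether a cell is $T$-good, and each returns to a previously exposed cell with probability $O(1/n)$.

### B. Optimal scheduling policy

Between detections the controller sees only erasures, so it follows a fixed sequence of sets. We describe such sequences in terms of the steps taken since the last detection.

For a word $w=a_1\cdots a_t$, put $p(w)=\prod_i p_{a_i}$. A *search* is a sequence $S_1,S_2,\dots$, where $S_t$ is a set of words of length $t$, called *probes*. A word *survives* if none of its prefixes, including itself, is a probe. Let $N_t=|S_t|$. Let $m_t$ be the total probability of the surviving words of length $t$, with $m_0=1$. The expected numbers of activations and misses are
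$$E=\sum_{t\ge1}m_{t-1}N_t,\qquad M=\sum_{t\ge1}m_t ,$$
where $0\cdot\infty=0$. When $E<\infty$, we discard probes in slots with $m_{t-1}=0$, so that every $N_t$ is finite. The mean duration of a search is $1+M$. Define
$$\bar J(c)=\min\Big\{1,\ \inf_{M<\infty}\frac{cE+M}{1+M}\Big\},\qquad W=\inf_{M<\infty}E .$$
The value $1$ is the cost of leaving every sensor asleep.

**Theorem 1.** *Fix $p$ and $c$. Every network satisfies $J^*(c)\le\bar J(c)+1/\ell$. Along any locally tree-like sequence with $\ell\to\infty$, we have $J^*(c)\to\bar J(c)$.*

*Proof.* For a given policy, let $C_l$ be the expected cost of the first $l$ slots when the target never leaves. The total cost is the average of $C_l$ over the lifetime $l$.

Say that a *cycle* starts in slot 1 and after every detection. The number of cycles started in the first $l$ slots exceeds the number of detections by zero or one. For $0<\lambda<1$,
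$$C_l-\lambda l=\mathbb E\big[c\,(\text{activations})+(1-\lambda)(\text{misses})-\lambda\,(\text{detections})\big].\tag{1}$$
Put $F=cE+(1-\lambda)M$.

For the upper bound we may assume $\bar J<\lambda<1$, so some search has $F\le\lambda$. In each cycle, activate the cells to which its probes lead from the last known cell. This uses no more sensors in any slot, and detects the target no later. Charge each started cycle for its whole duration and credit it with one detection. Its conditional expected contribution to (1) is at most $F-\lambda\le0$. At most one credit is unearned, so $C_l\le\lambda l+1$. Now let $\lambda\downarrow\bar J$.

For the lower bound take $0<\lambda<\bar J$, so that every search has $F>\lambda$. Define $F_T$ like $F$, using only the first $T$ slots and words over the letters $a\le T$. Searches form a compact space in the product topology. Each $F_T$ is continuous, and $F_T\uparrow F$. The increasing open sets $\{F_T>\lambda\}$ therefore cover the space, and one of them is the whole space. Fix that $T$.

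Consider a cycle starting from a $T$-good cell, and condition on the past and on any randomization of the policy. In its $t$-th slot, for $t\le T$, regard as probes the words over letters $a\le T$ that lead to active cells. There are no more probes than active cells, and surviving words correspond to missed targets. Hence the first two terms of (1), over these $T$ slots, have conditional mean at least $F_T>\lambda$.

A cycle that starts from any other cell, or in the last $T-1$ slots, contributes at least $-\lambda$. Each $b_k$ is uniform, because the maps are permutations. Thus
$$C_l\ge\lambda l-T-\phi_Tl,$$
and $J^*\ge\lambda-T/\ell-\phi_T$. ∎

We call $\bar J$ the *worst-case cost* and $W$ the *energy per detection*.

## III. Approximate Solutions and Lower Bounds

### A. An approximate solution at every price

The definition of $W$ ignores both the price and the time spent searching. Nevertheless, $W$ and $J_Q$ together describe the whole tradeoff.

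**Theorem 2.** *For every step distribution and every $c\in(0,1]$,*
$$\min\{1,\max(J_Q,cW)\}\ \le\ \bar J\ \le\ \min\big\{1,\ J_Q+2\sqrt{cWJ_Q}+5cW\big\}.\tag{2}$$
*The two sides differ by a factor of at most 8. Moreover, $\bar J(c)<1$ if and only if $cW<1$.*

*Proof.* The ratio $(cE+M)/(1+M)$ is at least $\min\{1,cE\}$, and it is below $1$ exactly when $cE<1$. This proves the last assertion and the lower bound involving $W$.

Next, let $w$ be a surviving word of length $t-1$. If $wa$ is probed, it costs $cm_{t-1}\ge cp(w)$. Otherwise it adds $p(w)p_a$ to $m_t$. Hence $cm_{t-1}N_t+m_t\ge m_{t-1}J_Q$, and summing over $t$ gives $\bar J\ge J_Q$.

For the upper bound, take a search with $E,M<\infty$. We accelerate it by the standard device of doubling. List its probes in time order, and let $G$ be the index of the first one on the target's path. Then $\mathbb EG\le E$.

For $B>0$ and $t\ge2$, put $B_t=2^{t-2}B$. Keep all the original probes and add the following:

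- in slot 1, all letters with $p_a\ge c$;
- in slot $t\ge2$, the length-$t$ prefixes of those of the first $\lfloor B_t\rfloor$ probes that have length at least $t$.

Let $N=\#\{a:p_a\ge c\}$ and $\tau=\sum_{p_a<c}p_a$, so that $J_Q=cN+\tau$. The new search has $m'_t\le m_t$ and $m'_1\le\tau$. For $t\ge2$, it also has $m'_t\le\Pr[G>B_t]$. Since $\sum_{t:B_t<G}B_t\le2G$ and $\#\{t:B_t<G\}\le G/B$,
$$E'\le E+N+\tau B+2\sum_{t\ge2}B_t\Pr[G>B_t]\le5E+N+\tau B,$$
$$M'\le\tau+E/B .$$
Therefore
$$\bar J\le cE'+M'\le J_Q+5cE+cJ_QB+E/B.$$
Choose $B=\sqrt{E/(cJ_Q)}$ and let $E\downarrow W$. ∎

**Corollary 1.** *If $W<\infty$, then $\bar J(c)/J_Q(c)\to1$ as $c\to0$. If $W=\infty$, then $\bar J(c)=1$ for every $c$, although $J_Q(c)\to0$.*

*Proof.* For an infinite alphabet, $J_Q(c)\to0$ and $J_Q(c)/c\to\infty$, so (2) applies. For $d$ letters, probing all of them shows that $W\le d$, and that $\bar J=J_Q=cd$ once $c\le p_d$. ∎

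Thus the agreement at small error reported in [1] persists in the worst case exactly when $W$ is finite.

### B. $\mathrm{Q_{MDP}}$ based scheduling policies

Corollary 1 concerns the $\mathrm{Q_{MDP}}$ bound. The corresponding policy can fail even when tracking is cheap.

**Proposition 1.** *Suppose the alphabet is finite and at least two letters have probability below $c$. Along any locally tree-like sequence with $\ell\to\infty$, the expected number of detections by the $\mathrm{Q_{MDP}}$ policy is $o(\ell)$.*

*Proof.* On words, the policy probes $wa$ in slot $t$ when $w$ survives and $p(wa)\ge cm_{t-1}$. Hence $N_t\le1/c$, and a word ending in one of the two rare letters is never probed.

Consider the $\binom{2r}{r}$ words made of $r$ copies of each rare letter. They all survive and have a common probability $\delta$. A probe made $s$ slots later removes at most $\delta p_1^s$ of their mass. All later probes together remove at most $\delta p_1/(c(1-p_1))$. Taking $r$ large shows that $m_\infty=\lim m_t>0$.

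Let $T$ be at least the alphabet size. From a $T$-good cell, the policy follows this search for $T$ slots, so the cycle lasts more than $T$ slots with probability at least $m_\infty$. At most $l/T+1$ cycles of that length start in the first $l$ slots. The expected number of detections is therefore at most $(l/T+1)/m_\infty+\phi_Tl$. Average over the lifetime, pass to the limit, and let $T\to\infty$. ∎

### C. Threshold policies

A better rule lowers the activation threshold geometrically after each miss. Such a moving cutoff is familiar from branching random walks with a barrier [13].

**Proposition 2.** *For $0<\alpha<1/2$, we have $W\le(2Z_\alpha)^{1/(1-2\alpha)}$.*

*Proof.* Assume $Z=Z_\alpha<\infty$. In slot $t$, probe all words with $p(w)\ge\theta^t$. Since $\sum_{|w|=t}p(w)^\alpha=Z^t$,
$$N_t\le(Z\theta^{-\alpha})^t,\qquad m_t\le(Z\theta^{1-\alpha})^t .\tag{3}$$
If $\gamma=Z^2\theta^{1-2\alpha}<1$, then $m_t\le\gamma^t$, so $M<\infty$. Also,
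$$E\le N_1+Z\theta^{-\alpha}\frac{\gamma}{1-\gamma}.\tag{4}$$
Choosing $\theta$ so that $\gamma=1/2$ gives $E\le2Z\theta^{-\alpha}\le(2Z)^{1/(1-2\alpha)}$. ∎

*Remark.* This rule can be run directly on cells, by comparing their unnormalized beliefs with $\theta^t$. Since $x^\alpha$ is subadditive, (3) then holds for any transition matrix with $\max_i\sum_jP_{ij}^\alpha\le Z$.

### D. Lower bounds

The next lemma charges for the information that the $\mathrm{Q_{MDP}}$ assumption supplies for free. Part (i) is the elementary counting bound behind guesswork [8]. Part (ii) accounts for the target's continued motion.

**Lemma 1.** *Consider a search with $E,M<\infty$, and put $E_t=\sum_{s>t}m_{s-1}N_s$. Suppose that $h$ words of length $t\ge0$ survive, each with probability at least $\delta$.*

*(i) $E_t\ge h^2\delta/2$.*

*(ii) If $\gamma=j^2p_j\ge1$, then $E_t\ge vjh^2\delta$, where $v=\frac12\big(1+\sqrt{1-1/\gamma}\big)$.*

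*Proof.* (i) Each probe after slot $t$ extends at most one of the $h$ words. Since $m_s\to0$, there are at least $h$ such probes. List all probes after slot $t$ in time order. If the $r$-th is made in slot $s$, then $m_{s-1}\ge(h-r+1)\delta$. Sum over $r\le h$.

(ii) Let $h_s$ count the surviving words obtained from the given ones by appending $s$ letters from $\{1,\dots,j\}$. Each has probability at least $\delta_s=\delta p_j^s$. Put $g_s=h_s^2\delta_s$, and write $h_{s+1}=xjh_s$ with $x\in[0,1]$. Then $g_{s+1}=\gamma x^2g_s$, and
$$m_{t+s}N_{t+s+1}\ge h_s\delta_s\,(1-x)jh_s=j(1-x)g_s .$$
Since $4\gamma v(1-v)=1$, the quadratic $v\gamma x^2-x+1-v$ is nonnegative. That is, $1-x\ge v(1-\gamma x^2)$, and so
$$m_{t+s}N_{t+s+1}\ge vj\,(g_s-g_{s+1}).$$
Sum over $s$. By (i), $g_s\le2E_{t+s}\to0$. ∎

Applying (ii) to the empty word gives a square law.

**Theorem 3.** *If $p_j\ge1/j^2$, then*
$$W\ \ge\ \frac j2\left(1+\sqrt{1-\frac1{j^2p_j}}\right).$$

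*Remark.* The constant $1$ in the hypothesis cannot be reduced. Take $N$ rare letters of probability $\gamma/N^2$ each, with $\gamma$ fixed and $N$ large, and one common letter. For $\gamma\ge1$, the theorem gives $W\ge(N+1)/2$. For $\gamma<1$, probe in slot $t$ the words made of $t-1$ rare letters followed by the common one. Then $m_{t-1}N_t=\gamma^{t-1}$, so $W\le1/(1-\gamma)$. The guesswork of one step tends to $1+\gamma/2$ in both cases.

## IV. Results for Specific Motion Models

### A. Geometric steps

Let $p_j=(1-e^{-1/s})e^{-(j-1)/s}$, so that a step is spread over about $s$ cells. Then
$$W=(1+o(1))\,s\ln s\qquad(s\to\infty).$$

For the lower bound, apply Theorem 3 with $j=\lceil s\ln s\rceil$, for which $j^2p_j\to\infty$. For the upper bound, use (4) with $\alpha=1/\ln s$ and $\theta=s^{-2}(\ln s)^{-3}$. Here $Z_\alpha=O(s\ln s)$, $\theta^{-\alpha}=O(1)$ and $\gamma=O(1/\ln s)$, so the second term is $O(s)$. The first is $N_1\le1+s\ln(s\ln^3s)$.

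Thus $J_Q\to0$ whenever $cs\to0$, but tracking pays in the worst case only below a price asymptotic to $1/(s\ln s)$.

### B. Steps with many independent coordinates

Let $\pi$ be a positive distribution on $d\ge2$ symbols. Let $p$ be $\pi^{\otimes K}$, arranged in decreasing order, and define
$$R^*=\max\{H(\nu):D(\nu\|\pi)\le H(\nu)\}.$$

**Theorem 4.** *Fix $\pi$ and let $K\to\infty$.*

*(a) If the geometric mean of the entries of $\pi$ is at least $d^{-2}$, then $R^*=\ln d$ and $W=\Theta(d^K)$.*

*(b) Otherwise, there is a unique $\alpha\in(0,1/2)$ for which $\nu\propto\pi^\alpha$ satisfies $D(\nu\|\pi)=H(\nu)$. In this case $R^*=H(\nu)$ and*
$$W=\Theta\big(K^{-1/(2-2\alpha)}\,e^{KR^*}\big).$$

*Proof.* (a) The hypothesis says that the uniform distribution is feasible, so $R^*=\ln d$. For a uniformly chosen letter, $\ln p_a$ is a sum of $K$ i.i.d. terms of mean at least $-2\ln d$. If equality holds, the terms are nonconstant. By the law of large numbers or the central limit theorem, at least a third of the letters have $p_a\ge9d^{-2K}$ for large $K$. Theorem 3 gives $W\ge d^K/6$, and probing every letter gives $W\le d^K$.

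(b) *The tilted distribution.* Put $\psi(\alpha)=\ln\sum_x\pi_x^\alpha$. For $\nu\propto\pi^\alpha$,
$$H(\nu)=\psi-\alpha\psi',\qquad H(\nu)-D(\nu\|\pi)=2\psi+(1-2\alpha)\psi' .$$
The last expression is negative at $0$ and positive at $1/2$. Its derivative is $(1-2\alpha)\psi''>0$ between these points, so it has a unique zero. At this zero, $R:=H(\nu)=\psi/(1-2\alpha)$.

For any $\nu'$, the inequality $D(\nu'\|\nu)\ge0$ reads
$$H(\nu')-\alpha\big[H(\nu')+D(\nu'\|\pi)\big]\le\psi .$$
If $\nu'$ is feasible, this gives $H(\nu')\le R$. Hence $R=R^*$.

Extend $\nu$ to letters and words as a product measure. For a word of length $t$, define $Y(w)$ by the first of the identities
$$p(w)=e^{-2tKR-Y(w)},\qquad \nu(w)=e^{-tKR-\alpha Y(w)} .\tag{5}$$
The second follows from $\psi=(1-2\alpha)R$. The function $Y$ is additive over letters. Under $\nu$, its value on one letter is a sum of $K$ i.i.d. bounded, centered, nonconstant variables.

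By the Berry–Esseen theorem, the distribution function of this sum is uniformly within $O(K^{-1/2})$ of the corresponding normal one. Hence there are constants $\omega,C>0$ and $q\in(0,1)$ such that, for one letter and large $K$,
$$\begin{aligned}
\nu(x\le Y\le x+\omega)&\le C/\sqrt K&&\text{for all }x,\\
\nu(x\le Y\le x+\omega)&\ge q/\sqrt K&&\text{for }|x|\le2\sqrt K,\\
\nu(x\le Y\le x+\sqrt K)&\ge q&&\text{for }-\sqrt K\le x\le0 .
\end{aligned}\tag{6}$$
The first bound extends to longer words by conditioning. Put $x_0=-\ln K/(2-2\alpha)$, so that $e^{(1-\alpha)x_0}=K^{-1/2}$. We must show that $W=\Theta(e^{KR+x_0})$.

*Upper bound.* In slot $t$, probe all words with $Y\le x_0+t$. Summing over intervals of length $\omega$, (5) and (6) give
$$N_t=O\big(e^{x_0+tKR+\alpha t}\big),\qquad m_t=O\big(e^{-tKR-(1-\alpha)t}\big),$$
uniformly in $t$ and $K$. Hence $M<\infty$ and $m_{t-1}N_t=O(e^{KR+x_0-(1-2\alpha)t})$. Summing over $t$ gives the bound.

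*Lower bound.* Fix $1<\rho<(1-\alpha)/\alpha$. Choose $u>0$ so large that
$$8e^\omega q^{-2t-1}\exp\big(-u(1-\alpha-\alpha\rho)\rho^{t-1}\big)\le1\qquad\text{for all }t\ge1.\tag{7}$$
For $t\ge1$, put $x_t=x_0-u\rho^{t-1}$. Let $T$ be the first $t$ with $u\rho^{t-1}\ge B\ln K$, where the constant $B$ is chosen below. Then $T=O(\ln\ln K)$ and $|x_T|=O(\ln K)$.

Suppose that a search with $M<\infty$ has $E\le\frac q4e^{-\alpha u}e^{KR+x_0}$. We show by induction that, for $t\le T$,
$$N_t\le h_t/2,\qquad\text{where }h_t=\frac{q^t}{2\sqrt K}\,e^{tKR+\alpha x_t}.\tag{8}$$
For $t=1$, this follows from $N_1\le E$.

Assume (8) through slot $t$. Consider the words of length $t$ that have $Y\in[x_t,x_t+\omega]$ and whose proper prefixes all have $Y\in[0,\sqrt K]$. By (6), their $\nu$-mass is at least $q^t/\sqrt K$. By (5) and (8), the probes in slot $t$ remove at most $q^t/(4\sqrt K)$ of this mass.

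A probe in slot $s<t$ can be a prefix of one of these words only if it has $Y\ge0$. It therefore removes at most $e^{-sKR}C/\sqrt K$. By (8), all earlier probes together remove at most $CT/K$. This is below $q^t/(4\sqrt K)$ for large $K$, because $q^T\ge(\ln K)^{-O(1)}$.

So $\nu$-mass at least $q^t/(2\sqrt K)$ survives. By (5), at least $h_t$ words survive, each with true probability at least
$$\delta_t=e^{-2tKR-x_t-\omega}.$$
Consequently $N_{t+1}\le E/m_t\le e^{KR+x_0}/(h_t\delta_t)$. The ratio of the last expression to $h_{t+1}/2$ is the left side of (7). This completes the induction.

In slot $T$, the survivors satisfy
$$h_T^2\delta_T=\frac{q^{2T}e^{-\omega}}{4K}\,e^{(1-2\alpha)|x_T|}\ge K^{(1-2\alpha)B-2}$$
for large $K$. Now let $j$ be the number of letters with $Y\in[x,x+\omega]$, where $x=-2\ln K/(1-2\alpha)$. By (5) and (6),
$$j\ge qK^{-1/2}e^{KR+\alpha x},\qquad p_j\ge e^{-2KR-x-\omega}.$$
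Thus $j^2p_j\ge q^2e^{-\omega}K\ge1$, and $j\ge e^{KR}K^{-C'}$ with $C'$ independent of $B$. Lemma 1(ii) gives
$$E\ge\tfrac12e^{KR}K^{(1-2\alpha)B-2-C'} .$$
For large $B$ and $K$, this contradicts the assumed bound on $E$. ∎

At price $c=e^{-Kr}$, activating the typical steps shows that $J_Q\to0$ whenever $r>H(\pi)$. By Theorems 2 and 4, however, $\bar J=1$ for all large $K$ if $r<R^*$, and $\bar J\to0$ if $r>R^*$.

For nonuniform $\pi$, we have $H(\pi)<H_{1/2}(\pi)<R^*$. In case (b), the second inequality follows from $R^*>\psi(\alpha)/(1-\alpha)$ and the monotonicity of Rényi entropy. Table I gives two examples. In the second, no schedule improves on waking every successor by more than a constant factor in energy per detection.

**Table I. Exponents in bits per coordinate**

| $\pi$ | $\mathrm{Q_{MDP}}$ bound, $H$ | Guesswork, $H_{1/2}$ | Worst-case tracking, $R^*$ |
|---|---|---|---|
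| $(0.99,\,0.01)$ | 0.081 | 0.262 | 0.787 |
| $(0.93,\,0.07)$ | 0.366 | 0.595 | 1 |

### C. Heavy-tailed steps

Proposition 2 shows that $W<\infty$ if $p_j=O(j^{-2-\epsilon})$ for some $\epsilon>0$. Theorem 3 shows that $W=\infty$ if $p_j\ge j^{-2}$ infinitely often. The transition in Corollary 1 lies between these cases.

**Theorem 5.** *Suppose $p_j=j^{-2}\exp\big(-(\kappa+o(1))\sqrt{\ln j}\big)$ with $\kappa>0$. Then $W<\infty$ if $\kappa^2>8H_{1/2}(p)$, and $W=\infty$ if $\kappa^2<8H_{1/2}(p)$.*

All these distributions have finite guesswork and finite $H_{1/2}$. Both cases occur for every $\kappa$. Putting nearly all the mass on one letter makes $H_{1/2}$ small, and spreading half of it over many letters makes $H_{1/2}$ large. Neither operation changes $\kappa$.

*Proof.* Put $X_a=\frac12\ln(1/p_a)$ and extend $X$ additively to words, so that $p(w)=e^{-2X(w)}$. Let $\sigma_0=\kappa/2$ and $z_0=\ln Z_{1/2}>0$. Then
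$$X_j=\ln j+(\sigma_0+o(1))\sqrt{\ln j},$$
and the claimed threshold is $\sigma_0^2=4z_0$.

*Upper bound.* Suppose $\sigma_0^2>4z_0$. Choose $0<\sigma<\sigma_0$ and $z>z_0$ with $\sigma^2>4z$. The series $\sum_ae^{-X_a+\sigma\sqrt{X_a}}$ converges. Hence, for large $A$,
$$\sum_a\exp\big(-X_a+\sigma\sqrt{X_a}\,\mathbf 1\{X_a>A\}\big)\le e^z .$$
A word of length $t$ satisfies $\sqrt{X(w)}\le\sqrt{At}+\sum_i\sqrt{X_{a_i}}\,\mathbf 1\{X_{a_i}>A\}$. Therefore
$$\sum_{|w|=t}e^{-X(w)+\sigma\sqrt{X(w)}}\le e^{zt+\sigma\sqrt{At}} .\tag{9}$$

In slot $t$, probe all words with $X(w)\le x_t:=(\sigma t/2)^2$. There are finitely many. For $t\ge2$, the convex function $x-\sigma\sqrt x$ attains its maximum over $[0,x_t]$ at $x_t$. So (9) gives
$$N_t\le e^{x_t-\sigma^2t/2+zt+o(t)},\qquad m_t\le e^{-x_t-\sigma^2t/2+zt+o(t)} .$$
Thus $M<\infty$, and $m_{t-1}N_t\le e^{(2z-\sigma^2/2)t+o(t)}$ is summable.

*Lower bound.* Suppose that a search has $E,M<\infty$. We show that $\sigma_0^2\ge4z_0$. The idea is that each scale of the first step must be searched in some slot, and one slot can serve only a limited range of scales.

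Fix $0<\eta<z_0/4$, and now put $\sigma=\sigma_0+\eta$ and $z=z_0-3\eta$. Below, $C$ denotes positive constants independent of $y$ and $t$. Let $\nu_a=e^{-X_a-z_0}$, a probability distribution, and let $\xi=\sum_a\nu_aX_a<\infty$.

For an integer $y\ge1$, draw an infinite word as follows. The first letter is uniform on the integers in $[e^y,e^{y+1})$, of which there are at least $e^y$. The other letters are i.i.d. with law $\nu$. Call a word *regular* if
$$\Big|\sum_{i=2}^tX_{a_i}-\xi t\Big|\le\eta t+A$$
for every $t$ up to its length. By the strong law, we can fix $A$, independently of $y$, so that the drawn word is regular with probability at least $3/4$.

A regular word $w$ of length $t$, with first letter in this range, satisfies
$$\Pr[\text{the drawn word begins with }w]\le Ce^{-y-(\xi+z_0-\eta)t},\tag{10}$$
$$p(w)\ge\delta(y,t):=C^{-1}e^{-2y-2\sigma\sqrt y-2(\xi+\eta)t}.$$

Let $t(y)$ be the first $t$ for which the drawn word is, with probability at least $1/(4t^2)$, both regular and first hit by a probe in slot $t$. For $1\le t<t(y)$, it is regular and survives slot $t$ with probability at least $3/4-\sum_s1/(4s^2)>1/4$. By (10), at least
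$$h(y,t):=C^{-1}e^{y+(\xi+z_0-\eta)t}$$
such regular words of length $t$ survive. For fixed $y$, the product $h(y,t)^2\delta(y,t)$ grows like $e^{2(z_0-2\eta)t}$. Lemma 1(i) therefore forces $t(y)<\infty$.

At $t=t(y)$, inequality (10) gives
$$N_t\ge C^{-1}t^{-2}e^{y+(\xi+z_0-\eta)t}.$$
Each $N_t$ is finite, so each value of $t(y)$ is taken only finitely often. In particular $t(y)\to\infty$. If $t(y')=t\ge2$, we also have
$$m_{t-1}\ge h(y',t-1)\,\delta(y',t-1)\ge C^{-1}e^{-y'-2\sigma\sqrt{y'}+(z_0-\xi-3\eta)t}.$$
Multiply these bounds and use $m_{t-1}N_t\le E$. Since $2\eta t$ eventually exceeds $2\ln t+C$, there is an integer $y_0$ such that
$$y-y'+1\le2\sigma\sqrt{y'}-2zt\qquad\text{whenever }y,y'\ge y_0\text{ and }t(y)=t(y')=t.\tag{11}$$

Partition the integers $y\ge y_0$ according to the value of $t(y)$. Let $y_1<y_2<\cdots$ be the least elements of the classes. By (11), class $i$ has at most $2\sigma\sqrt{y_i}-2z\,t(y_i)$ members. The first $r$ classes cover $[y_0,y_{r+1})$, and their values $t(y_i)$ are distinct positive integers. Hence
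$$y_{r+1}-y_0\le2\sigma\sum_{i\le r}\sqrt{y_i}-zr^2.\tag{12}$$
The right side is at most $2\sigma r\sqrt{y_{r+1}}$, so $\beta=\limsup_r\sqrt{y_r}/r$ is finite. Dividing (12) by $r^2$ gives $\beta^2\le\sigma\beta-z$, which requires $\sigma^2\ge4z$. Finally, let $\eta\to0$. ∎

## V. Conclusions

For noiseless, non-overlapping sensors and a long-lived target with a common step distribution, we determined the worst-case scheduling cost to within a universal constant. The $\mathrm{Q_{MDP}}$ bound of [1] omits one quantity, the energy per detection $W$. Its reciprocal is exactly the price at which tracking stops being worthwhile in the worst case. Its finiteness decides whether the bound is asymptotically exact at small prices. We found its exact order for i.i.d. product steps, and a sharp threshold for its finiteness in a family of heavy tails.

The critical case $\kappa^2=8H_{1/2}(p)$ of Theorem 5 is not settled here. Other open directions are matching lower bounds when the step distribution varies from cell to cell, and the analogue of $W$ for the overlapping and noisy sensors of [1].
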